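# Exact Conditions for Painlevé–Kuratowski Stability of Quasi-Equilibrium Constraints via Free-Disposal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when Painlevé–Kuratowski convergence of vector epigraphs, with no convergence of values, gives upper convergence of approximate quasi-equilibrium constraint sets defined by a closed free-disposal set $D$. Let a Banach space $Y$ be ordered by a closed convex pointed cone $C$ with nonempty interior. For uniformly bounded perturbations, four conditions are equivalent: every $D$ is stable; the set $Y\setminus(-\operatorname{int}C)$ is stable; epigraphical convergence implies $\Gamma$-convergence; the dual cone is locally compact in norm. No separability is assumed. Among all closed convex cones of Banach spaces, the last condition also characterizes those for which every locally bounded mapping on a metric space with closed epigraph is $C$-lower semicontinuous. Again for bounded perturbations, all convex $D$ are stable for all solid ordering cones exactly when $Y$ is reflexive. For separable $Y$, we characterize the individual cones with this property, and also the sets $D$ that are stable without boundedness.

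**Key words:** *quasi-equilibrium constraints, free-disposal set, Painlevé–Kuratowski convergence, $\Gamma$-convergence, locally compact cone, linear scalarization*

**Mathematics Subject Classification:** *49K40, 90C29, 90C31, 46B40*

## 1 Introduction

When the feasible points of an optimization problem are the solutions of a vector equilibrium problem, stability analysis has to begin with the constraints. The first requirement is that limits of perturbed feasible points be feasible. Without it, even perturbed minimal values may converge to a value that the original problem cannot attain.

This property has been obtained under several kinds of convergence of the data. Anh et al. [1] used continuous convergence. Hung, Hoang and Tam [13] used the vector $\Gamma$-convergence of Oppezzi and Rossi [17, 18]. Wang, Shao and Peng [21] replaced the ordering cone in the constraint by a closed free-disposal set $D$, and used Painlevé–Kuratowski convergence of epigraphs, as Huang [12] had done for objective mappings. They showed by an unbounded example that this convergence is weaker than $\Gamma$-convergence. However, their upper convergence theorem [21, Theorem 3.7] also assumes that the values of the perturbed mappings converge in norm along convergent feasible sequences.

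This leads to the following question. *For which orderings can convergence of the values be deleted, or be replaced by boundedness?* We call $D$ stable in the first case and boundedly stable in the second. For a closed convex pointed cone $C$ with nonempty interior in a Banach space $Y$, we obtain these answers.

1. Every $D$ is boundedly stable if and only if $C^*$ has a norm compact base. It is enough to test $D=Y\setminus(-\operatorname{int}C)$, the ordering set of weak vector equilibrium problems. The same condition decides whether bounded epigraphical convergence implies $\Gamma$-convergence (Theorem 4.3).
2. Every convex $D$ is boundedly stable, for every such cone in $Y$, if and only if $Y$ is reflexive (Theorem 5.5). For a fixed cone in a separable space, the exact condition is that the base of $C^*$ be the norm closed convex hull of its weak\* denting points (Theorem 5.3).
3. If $Y$ is separable, the stable sets are exactly the intersections of finite unions of translates of $C$ (Theorem 3.4). In finite dimensions they are exactly the sets $D$ that are bounded below (Theorem 5.4).

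The main step, Theorem 4.1, holds for every closed convex cone in every Banach space, and it also applies to a single mapping. It is classical that a $C$-lower semicontinuous mapping has a closed epigraph and that the converse fails; see Penot and Théra [19], the book [2], and [8] for related scalarization results in finite dimensions. Corollary 4.2 identifies the cones for which local boundedness restores the converse. We know of no earlier characterization of these cones.

Several ideas come from elsewhere. Theorem 4.1 resembles the Josefson–Nissenzweig theorem [14, 16]: a diagonal argument suffices in separable spaces, and the difficulty is to produce a sequence in general. Our proof does not use that theorem. It uses an interchange of limits in the spirit of Grothendieck [10]. Sections 3 and 5 are modelled on the theory of intersections of balls and of finite unions of balls [4, 5, 7, 9]. In particular, the use of weak\* denting points follows [4, 7], and the use of a proper norming subspace to detect nonreflexivity follows Godefroy and Kalton [9]. The countable covering argument in Theorem 3.4 is like the one used for cone compactness in [6, 11].

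Section 2 describes the model. Section 3 reduces stability to a property of sequences and treats unbounded perturbations. Section 4 contains the main theorem. Section 5 treats linear scalarization and convex ordering sets, and shows that separability cannot be removed from Theorems 3.4 and 5.3.

## 2 Preliminaries

Let $X,Y,Z,W$ be real Banach spaces with $Y\neq\{0\}$, and let $B_Y$ denote the closed unit ball of $Y$. For a closed convex cone $C\subset Y$, write $y\le z$ if $z-y\in C$. Put
$$C^*=\{\varphi\in Y^*:\varphi\ge0\text{ on }C\},\qquad \Lambda=C^*\cap B_{Y^*}.$$
The cone $C^*$ is locally compact in norm exactly when $\Lambda$ is norm compact. By separation,
$$p(y):=d(y,-C)=\max_{\varphi\in\Lambda}\varphi(y).\tag{2.1}$$

Unless stated otherwise, $C$ is also pointed and has nonempty interior. Fix $e\in\operatorname{int}C$ and $\rho>0$ with $e+\rho^{-1}B_Y\subset C$. Then
$$-\rho\|y\|e\le y\le\rho\|y\|e\qquad(y\in Y).\tag{2.2}$$
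The set $\Theta=\{\varphi\in C^*:\varphi(e)=1\}$ is a weak\* compact convex base of $C^*$. Since $\Theta\subset\rho\Lambda$ and $\Lambda\subset[0,\|e\|]\Theta$, it is norm compact if and only if $\Lambda$ is.

Throughout, $D$ denotes a nonempty, closed, proper subset of $Y$ with the free-disposal property $D+C=D$.

**Definition 2.1.** For subsets $M_n$ of a metric space, $\liminf M_n$ consists of the points $m$ with $d(m,M_n)\to0$, and $\limsup M_n$ consists of those with $\liminf d(m,M_n)=0$. We write $M_n\xrightarrow{P.K.}M$ if both sets equal $M$.

For mappings $h_n,h$ from a metric space $\Omega$ to $Y$, the notation $h_n\xrightarrow{P.K.}h$ means $\operatorname{epi}h_n\xrightarrow{P.K.}\operatorname{epi}h$, where $\operatorname{epi}h=\{(\omega,y):h(\omega)\le y\}$.

Set-valued mappings $G_n$ *converge continuously* to $G$ if $G_n(x_n)\xrightarrow{P.K.}G(x)$ whenever $x_n\to x$. They *inner converge continuously* if $G(x)\subset\liminf G_n(x_n)$ whenever $x_n\to x$.

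**Definition 2.2** ([17, 19])**.** The mappings $h_n$ *$\Gamma$-converge* to $h$ if, for all $\omega\in\Omega$ and $c\in\operatorname{int}C$:

(i) for each neighborhood $U$ of $\omega$ and all large $n$, some $\omega_n\in U$ satisfies $h_n(\omega_n)\le h(\omega)+c$;

(ii) there is a neighborhood of $\omega$ on which $h_n\ge h(\omega)-c$ for all large $n$.

For any closed convex cone $C$, the mapping $h$ is *$C$-lower semicontinuous* if $d(h(\omega_n)-h(\omega),C)\to0$ whenever $\omega_n\to\omega$.

Let $A\subset X$ and $B\subset Z$ be nonempty compact sets. Let $K_n:A\rightrightarrows A$, $T_n:A\rightrightarrows B$, $f_n:A\rightrightarrows W$, $g_n:A\times B\times A\to Y$ and $\varepsilon_n\ge0$. Let $E\subset W$ be an improvement set, that is, a nonempty set with $0\notin E$ and $E+C_W=E$ for the ordering cone $C_W$ of $W$. The problem studied in [21] is
$$(PSOP):\qquad \min{}_E\, f_n(x)\quad\text{s.t. }x\in S_n,$$
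$$S_n=\{x\in K_n(x):g_n(x,t,y)+\varepsilon_ne\in D\ \ \forall t\in T_n(x),\ \forall y\in K_n(x)\}.$$
The unperturbed data and constraint set carry no index. The set of weak $E$-minimal points of $M\subset W$ is
$$EWMin\,M=\{w\in M:(M-w)\cap(-\operatorname{int}E)=\emptyset\}.$$

**Definition 2.3.** A perturbation is *admissible* if $K_n$ converges continuously to $K$, $T_n$ inner converges continuously to $T$, $\varepsilon_n\to\varepsilon$, and $-g_n\xrightarrow{P.K.}-g$. It is *bounded* if the $g_n$ are uniformly bounded in norm.

The set $D$ is *stable* (resp. *boundedly stable*) if $\limsup S_n\subset S$ for every admissible (resp. bounded admissible) perturbation of every such problem.

The following notion describes the deviations that upper limits of epigraphs cannot detect.

**Definition 2.4.** Let $C$ be any closed convex cone. A sequence $(u_n)$ in $Y$ is *negligible* if
$$\limsup_{n\to\infty}\,(u_n-C)\subset-C.$$
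Equivalently, $\liminf_n p(w-u_n)=0$ implies $w\le0$.

A set $N\subset C^*$ is *determining* if for every $w\not\le0$ there is $\varphi\in N$ with $\varphi(w)>0$.

**Lemma 2.5.** *Let $C$ be any closed convex cone.*

(i) *Negligibility is preserved by passing to a subsequence, by decreasing the terms, and by adding a norm null sequence.*

(ii) *If $N$ is determining and $\limsup\varphi(u_n)\le0$ for all $\varphi\in N$, then $(u_n)$ is negligible.*

(iii) *If $h_n\xrightarrow{P.K.}h$, $n_1<n_2<\cdots$ and $\omega_k\to\omega$, then $(h(\omega)-h_{n_k}(\omega_k))_k$ is negligible.*

*Proof.* None of the operations in (i) enlarges $\limsup(u_n-C)$.

For (ii), let $w_k\to w$ with $w_k\le u_{n_k}$. Then $\varphi(w)\le0$ for all $\varphi\in N$, so $w\le0$.

For (iii), suppose that $w_k\to w$ and $w_k\le h(\omega)-h_{n_k}(\omega_k)$ along a subsequence. Then $(\omega_k,h(\omega)-w_k)\in\operatorname{epi}h_{n_k}$. Hence $(\omega,h(\omega)-w)\in\operatorname{epi}h$, which means $w\le0$. □

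## 3 Upper Painlevé–Kuratowski Convergence of the Constraint Sets for (PSOP)

We first show that every negligible sequence can be inserted into an epigraphically convergent sequence of continuous mappings.

**Lemma 3.1.** *Let $(u_n)$ be negligible and let $h:[0,1]\to Y$ be continuous. There are continuous $h_n:[0,1]\to Y$ such that $h_n\xrightarrow{P.K.}h$ and*
$$h_n(x)=h(x)-u_n\quad\text{for }x\in P_n:=\Big\{\frac{2j-1}{2n}:1\le j\le n\Big\}.$$
*If $(u_n)$ is bounded, the $h_n$ are uniformly bounded.*

*Proof.* Let $\gamma_n:[0,1]\to Y$ be the polygonal path from $0$ through $-\rho\|u_n\|e$ to $u_n$. Its first segment lies in $-C$, and by (2.2) its second segment lies in $u_n-C$. Define
$$h_n(x)=h(x)-\gamma_n(\sin^2\pi nx).$$
Only the convergence needs proof.

Let $(x_k,y_k)\in\operatorname{epi}h_{n_k}$ converge to $(x,y)$. For each $k$, the vector $h(x_k)-y_k$ lies in $-C$ or in $u_{n_k}-C$. One alternative occurs infinitely often, and in either case $h(x)-y\le0$.

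Conversely, let $h(x)\le y$ and put $x_n=\lfloor nx\rfloor/n$. Then $h_n(x_n)=h(x_n)$. Thus $(x_n,y+h(x_n)-h(x))\in\operatorname{epi}h_n$, and these points converge to $(x,y)$. □

**Theorem 3.2.** *The following statements are equivalent, both with and without the words in brackets.*

(i) *$D$ is [boundedly] stable.*

(ii) *If $(d_n)$ is a [bounded] sequence in $D$, $z\in Y$ and $(d_n-z)$ is negligible, then $z\in D$.*

(iii) *For every [bounded] admissible perturbation with $S\subset\liminf S_n$, every choice of $W$ and $E$, and all $f_n$ converging continuously to $f$,*
$$\limsup_{n\to\infty}EWMin\,f_n(S_n)\subset EWMin\,f(S).$$

*Proof.* (ii)⇒(i). Let $x_k\in S_{n_k}$ converge to $x$. Continuous and inner continuous convergence pass to subsequences, as one sees by inserting $x$ at the missing indices. In particular, $x\in K(x)$.

Given $t\in T(x)$ and $y\in K(x)$, choose $t_k\in T_{n_k}(x_k)$ and $y_k\in K_{n_k}(x_k)$, for large $k$, converging to $t$ and $y$. Put
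$$d_k=g_{n_k}(x_k,t_k,y_k)+\varepsilon_{n_k}e\in D,\qquad z=g(x,t,y)+\varepsilon e.$$
By Lemma 2.5(i) and (iii), $(d_k-z)$ is negligible. It is bounded if the perturbation is. Hence $z\in D$, and so $x\in S$.

(i)⇒(iii). This is the argument of [21, Theorem 4.2]. Let $w_k\in EWMin\,f_{n_k}(S_{n_k})$ converge to $w$, with $w_k\in f_{n_k}(x_k)$ and $x_k\in S_{n_k}$. By compactness of $A$ and (i), we may assume $x_k\to x\in S$. Then $w\in f(x)$.

Suppose that $w'-w\in-\operatorname{int}E$ for some $w'\in f(S)$. The assumptions give $w'_k\in f_{n_k}(S_{n_k})$ with $w'_k\to w'$. Then $w'_k-w_k\in-\operatorname{int}E$ for large $k$, a contradiction.

(iii)⇒(ii). Suppose that $(d_n-z)$ is negligible with $d_n\in D$ and $z\notin D$. Put $R=\rho\|d_1-z\|$, so that $z+Re\in D$. Take
$$A=[0,1],\quad B=\{0\},\quad K_n\equiv K\equiv A,\quad T_n\equiv T\equiv B,\quad\varepsilon_n=1/n,\quad\varepsilon=0.$$
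Apply Lemma 3.1 to $u_n=d_n-z$ and $h(x)=-z-Rxe$, and set $g_n(x,t,y)=-h_n(x)$ and $g(x,t,y)=-h(x)$. This perturbation is admissible, and it is bounded if $(d_n)$ is.

We have $S=\{x\in[0,1]:z+Rxe\in D\}=[a,1]$ for some $a\in(0,1]$. For $x\in P_n$, the value of $g_n$ is $d_n+Rxe\in D$. Thus the closed set $S_n$ contains $P_n$, and $S_n\xrightarrow{P.K.}[0,1]$.

Now take $W=\mathbb R$, $E=(0,\infty)$ and $f_n(x)=f(x)=\{x\}$. Then $EWMin\,f_n(S_n)=\{\min S_n\}$ converges to $\{0\}$, whereas $EWMin\,f(S)=\{a\}$. So (iii) fails. □

**Remark 3.3.** In the bounded case, the proof of (ii)⇒(i) uses only boundedness of the values along convergent feasible sequences. These are the values required to converge in [21, Theorem 3.7]. When stability fails, it already fails for continuous data on $[0,1]$ with constant $K$ and $T$.

Call a set *finitely generated* if it has the form $F+C$ with $F$ finite, and *bounded below* if it is contained in $b+C$ for some $b\in Y$.

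**Theorem 3.4.** (i) *If $D$ is stable, it is bounded below.*

(ii) *If $D$ is an intersection of finitely generated sets, it is stable.*

(iii) *If $Y$ is separable, the converse of* (ii) *holds.*

*Proof.* We use Theorem 3.2(ii).

(i) If $D$ is not bounded below, choose $d_n\in D$ with $d_n\not\ge-ne$. A convergent sequence $w_k\le d_{n_k}$ would give $d_{n_k}\ge-\rho\|w_k\|e\ge-n_ke$ for large $k$. Hence $\limsup(d_n-C)=\emptyset$, and $(d_n-z)$ is negligible for every $z$. Stability would force $D=Y$.

(ii) Let $d_n\in D\subset F+C$ with $F$ finite, and let $(d_n-z)$ be negligible. Some $w\in F$ satisfies $w\le d_n$ infinitely often, so $w\le z$. Thus $z$ lies in every finitely generated set containing $D$.

(iii) Let $D$ be stable and $z\notin D$. Choose a dense sequence $(w_i)$ in the open set $U=Y\setminus(z-C)$. None of the sets $\{w_1,\dots,w_n\}+C$ contains $z$, so it suffices to show that one of them contains $D$.

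Otherwise, choose $d_n\in D$ with $w_i\not\le d_n$ for all $i\le n$. Suppose that $w\in U$ is the limit of points $v_k\le d_{n_k}$. The open set $U\cap(w-\operatorname{int}C)$ contains $w-se$ for small $s>0$, so it contains some $w_i$. Then $w_i\le v_k\le d_{n_k}$ for large $k$, which is impossible. Hence $(d_n-z)$ is negligible, contrary to $z\notin D$. □

**Example 3.1.** The sets $D$ in [21, Examples 3.1–3.3] have the form $C$ or $C\cup(v+C)$. They are therefore stable, and need no assumption on the values of $g_n$. In contrast, if $\dim Y\ge2$ and $\varphi\in\Theta$, the sets $\{\varphi\ge0\}$ and $Y\setminus(-\operatorname{int}C)$ contain the nonzero subspace $\ker\varphi$. They are not bounded below, so they are not stable.

**Remark 3.5.** We study only upper convergence because lower convergence already fails for $Y=\mathbb R$, $D=C=\mathbb R_+$ and $e=1$. Keep $A,B,K_n,T_n,\varepsilon_n$ from the last part of the proof of Theorem 3.2, and take $g=0$ and $g_n(x,t,y)=-x\sin^2\pi ny$. This perturbation is bounded and admissible, but $S=[0,1]$ and $S_n=[0,1/n]$. The example also satisfies the hypotheses of [21, Theorem 3.8], so that statement needs an additional assumption.

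## 4 Bounded Perturbations and $\Gamma$-Convergence

In the first two results of this section, the cone need not be pointed and its interior may be empty.

**Theorem 4.1.** *For any closed convex cone $C$ in any Banach space $Y$, the following statements are equivalent.*

(i) *$C^*$ is locally compact in norm.*

(ii) *Every bounded negligible sequence $(u_n)$ satisfies $d(u_n,-C)\to0$.*

*Proof.* Give $\Lambda$ the weak\* topology, and define $J:Y\to\mathcal C(\Lambda)$ by $(Jy)(\varphi)=\varphi(y)$. By (2.1),
$$\|Jy\|=\max\{p(y),p(-y)\}.$$
If $\Lambda$ is norm compact, then $J$ is compact by the Arzelà–Ascoli theorem. Conversely, if $J$ is compact, so is $J^*$. The norm closed set $\Lambda$ is the image under $J^*$ of the Dirac measures, and is then norm compact. Thus (i) is equivalent to compactness of $J$.

(i)⇒(ii). Suppose that (ii) fails. Passing to a subsequence, we obtain a bounded negligible sequence such that $p(u_n)\ge\delta>0$ and $Ju_n$ converges uniformly. Define
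$$\xi(\varphi)=\lim_n\varphi(u_n)\quad(\varphi\in C^*),\qquad\xi(\varphi)=+\infty\quad(\varphi\notin C^*).$$
The function $\xi$ is proper and sublinear, and $\max_\Lambda\xi\ge\delta$.

On each set $r\Lambda$, it is a uniform limit of weak\* continuous functions. Hence its sublevel sets have weak\* closed intersections with all the balls $rB_{Y^*}$. By the Krein–Šmulian theorem, $\xi$ is weak\* lower semicontinuous. It is therefore the supremum of its weak\* continuous linear minorants.

Consequently, there is $w\in Y$ with $p(w)>\delta/2$ and $\varphi(w)\le\xi(\varphi)$ for all $\varphi\in C^*$. But then
$$p(w-u_n)\le\max_{\varphi\in\Lambda}\big(\xi(\varphi)-\varphi(u_n)\big)\to0,$$
which contradicts negligibility.

(ii)⇒(i). Suppose that $J$ is not compact. There are $\delta>0$ and $x_n\in B_Y$ with
$$\max\{p(x_n-x_m),\,p(x_m-x_n)\}\ge\delta\qquad(n\ne m).\tag{4.1}$$
We construct a first candidate for a counterexample to (ii). If it is not negligible, we use that fact to construct a second one.

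*Step 1: a countable set of test vectors.* Let $Q=\{x_n-x_m:n\ne m\}$, and define
$$\tau:Y\to\mathbb R^2\times\mathbb R^Q,\qquad\tau(w)=\big(\|w\|,\ p(w),\ (p(w-q))_{q\in Q}\big).$$
Since $Q$ is countable, the product topology on the target is separable and metrizable. Hence there is a countable set $Y_0\subset Y$ such that $\tau(Y_0)$ is dense in $\tau(Y)$. For each $v\in Y_0$, choose $\varphi_v\in\Lambda$ with $\varphi_v(v)=p(v)$.

*Step 2: the first sequence.* By diagonalization, there is a subsequence $(x_{m_j})$ along which every $\varphi_v$ converges. Put
$$u_j=\pm(x_{m_{j+1}}-x_{m_j})\in Q,$$
using (4.1) to choose the sign so that $p(u_j)\ge\delta$. Since $\varphi_v(u_j)\to0$, formula (2.1) gives
$$\liminf_{j\to\infty}p(v-u_j)\ge p(v)\qquad(v\in Y_0).\tag{4.2}$$
If $(u_j)$ is negligible, then (ii) fails and we are done.

*Step 3: the second sequence.* Otherwise, after passing to a subsequence, which preserves (4.2), there is $w\in Y$ with
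$$p(w)=:2\eta>0,\qquad p(w-u_j)\to0.\tag{4.3}$$
Choose $v_k\in Y_0$ with $\tau(v_k)\to\tau(w)$ and $p(v_k)>\eta$ for all $k$. The sequence $(v_k)$ is bounded, because $\|v_k\|\to\|w\|$. By (4.2), there are $j_1<j_2<\cdots$ such that
$$s_k:=v_k-u_{j_k}\quad\text{satisfies}\quad p(s_k)>\eta.$$
The sequence $(s_k)$ is bounded. It remains to prove that it is negligible.

Fix $\varphi\in\Lambda$. For each fixed $j$, we have $\varphi(v_k)\le\varphi(u_j)+p(v_k-u_j)$. Since $u_j\in Q$, the last term tends to $p(w-u_j)$ as $k\to\infty$. Hence
$$\limsup_{k\to\infty}\varphi(v_k)\le\varphi(u_j)+p(w-u_j)\qquad\text{for every }j.$$
Taking the lower limit in $j$ and using (4.3), we obtain
$$\limsup_{k\to\infty}\varphi(v_k)\le\liminf_{j\to\infty}\varphi(u_j)\le\liminf_{k\to\infty}\varphi(u_{j_k}).$$
Thus $\limsup_k\varphi(s_k)\le0$ for every $\varphi\in\Lambda$. By Lemma 2.5(ii), $(s_k)$ is negligible, and (ii) fails. □

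**Corollary 4.2.** *Let $C$ be any closed convex cone in a Banach space $Y$. If $C^*$ is locally compact in norm, then every locally bounded mapping from a metric space to $Y$ with closed epigraph is $C$-lower semicontinuous. Otherwise, there is a bounded mapping $h:[0,1]\to Y$ with closed epigraph that is continuous on $(0,1]$ but not $C$-lower semicontinuous at $0$.*

*Proof.* Let $h$ be locally bounded with closed epigraph, and let $\omega_n\to\omega$. Lemma 2.5(iii), applied with $h_n=h$, shows that the bounded sequence $(h(\omega)-h(\omega_n))$ is negligible. The first assertion follows from Theorem 4.1.

If $C^*$ is not locally compact, take a bounded negligible sequence with $p(u_n)\ge\delta>0$. Define $h(0)=0$ and
$$h(x)=-\sin^2(\pi/x)\,u_n\qquad\text{for }\frac1{n+1}\le x\le\frac1n.$$
Then $h$ is bounded and continuous on $(0,1]$. At $x=(n+\tfrac12)^{-1}$ we have $d(h(x),C)=p(u_n)\ge\delta$, so $h$ is not $C$-lower semicontinuous at $0$.

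To prove that the epigraph is closed, it suffices to consider $(x_k,y_k)\in\operatorname{epi}h$ converging to $(0,y)$ with $x_k>0$. Along a subsequence, $-y_k\le\theta_ku_{n_k}$, where $n_k$ is strictly increasing and $\theta_k\to\theta\in[0,1]$. If $\theta=0$, boundedness gives $y\ge0$. If $\theta>0$, then $-y/\theta\in\limsup(u_n-C)\subset-C$, so again $y\ge0$. □

We return to the standing assumptions on $C$.

**Theorem 4.3.** *The following statements are equivalent.*

(i) *$\Theta$ is norm compact.*

(ii) *Every $D$ is boundedly stable.*

(iii) *$Y\setminus(-\operatorname{int}C)$ is boundedly stable.*

(iv) *Whenever $h_n$ are uniformly bounded mappings from a metric space to $Y$ and $h_n\xrightarrow{P.K.}h$, the $h_n$ also $\Gamma$-converge to $h$.*

*Proof.* (i)⇒(ii). Let $(d_n)\subset D$ be bounded and let $(d_n-z)$ be negligible. By Theorem 4.1,
$$d(z,D)\le d(z,d_n+C)=p(d_n-z)\to0.$$
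So $z\in D$, and Theorem 3.2 applies.

(ii)⇒(iii). The set in (iii) is nonempty, closed, proper and free-disposal.

(i)⇒(iv). Fix $\omega$ and $c\in\operatorname{int}C$. Choose $(\omega_n,y_n)\in\operatorname{epi}h_n$ converging to $(\omega,h(\omega))$. Then $h_n(\omega_n)\le y_n\le h(\omega)+c$ for large $n$, which gives Definition 2.2(i).

If Definition 2.2(ii) fails, there are $n_1<n_2<\cdots$ and $\omega_k\to\omega$ such that $u_k:=h(\omega)-h_{n_k}(\omega_k)\not\le c$. By Lemma 2.5(iii) and Theorem 4.1, $p(u_k)\to0$. Since $c\in\operatorname{int}C$, this forces $u_k\le c$ for large $k$, a contradiction.

Finally, suppose that (i) fails. Theorem 4.1 gives a bounded negligible sequence with $p(u_n)\ge\delta>0$. Choose $s>0$ with $s\|e\|<\delta$. Then
$$u_n\not\le se\qquad\text{for every }n.\tag{4.4}$$
Hence $d_n=u_n-se$ belongs to $Y\setminus(-\operatorname{int}C)$, while $z=-se$ does not. By Theorem 3.2, (iii) fails.

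Lemma 3.1 gives uniformly bounded $h_n\xrightarrow{P.K.}0$ with $h_n(1/(2n))=-u_n$. By (4.4), Definition 2.2(ii) fails at $\omega=0$ for $c=se$. So (iv) fails as well. □

**Corollary 4.4.** *Suppose that the order interval $[-e,e]$ is norm bounded, as it is when $C$ is normal. Then the statements of Theorem 4.3 hold if and only if $\dim Y<\infty$.*

*Proof.* For $y\in Y$, put $m=\max_{\varphi\in\Theta}|\varphi(y)|\le\rho\|Jy\|$. Then $-me\le y\le me$. Hence $\|y\|\le M\|Jy\|$ for a constant $M$, and $J$ is compact exactly when $Y$ is finite dimensional. □

**Example 4.1.** The statements of Theorem 4.3 can hold in infinite dimensions. Let $Y=\mathcal C^1[0,1]$, let $C$ be the cone of nonnegative functions, and let $e\equiv1$. Each $\varphi\in\Theta$ satisfies $|\varphi(y)|\le\|y\|_\infty$. Thus $\Theta$ is contained in the image of the unit ball under the adjoint of the compact inclusion $\mathcal C^1[0,1]\to\mathcal C[0,1]$. It is therefore norm compact.

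## 5 Scalarization and Convex Ordering Sets

A *slice* of $\Theta$ is a set $V(v)=\{\varphi\in\Theta:\varphi(v)>0\}$ with $v\not\le0$. Since $\varphi(e)=1$ on $\Theta$, these are the usual nonempty weak\* open slices. A subset of $\Theta$ is determining exactly when it meets every slice. A point of $\Theta$ is *weak\* denting* if it lies in slices of arbitrarily small norm diameter.

We use two classical facts.

**Lemma 5.1** ([3, 15, 20])**.** (i) *A norm separable, weak\* compact convex subset of a dual Banach space is the weak\* closed convex hull of its weak\* denting points.*

(ii) *A closed bounded convex subset of a reflexive Banach space is the norm closed convex hull of its denting points.*

**Lemma 5.2.** *If $(u_n)$ is bounded and negligible, then $\limsup\varphi(u_n)\le0$ for every $\varphi$ in the norm closed convex hull of the weak\* denting points of $\Theta$.*

*Proof.* We first show that every slice $V=V(v)$ satisfies
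$$\limsup_{n\to\infty}\ \inf_{\psi\in V}\psi(u_n)\le0.\tag{5.1}$$
Otherwise, there is $\eta>0$ such that $\inf_{\psi\in V}\psi(u_n)\ge\eta$ for infinitely many $n$. Put
$$M=\rho\sup_n\|u_n\|,\qquad m=\max_{\psi\in\Theta}\psi(v)>0,\qquad w=\eta e+\frac{\eta+M}{m}(v-me).$$
For $\psi\in V$ we have $\psi(w)\le\eta$, and for $\psi\in\Theta\setminus V$ we have $\psi(w)\le-M$. Hence $w\le u_n$ for infinitely many $n$, and so $w\le0$. But $\psi(w)=\eta>0$ when $\psi(v)=m$. This contradiction proves (5.1).

If $\varphi\in V$, then (5.1) gives $\limsup\varphi(u_n)\le\operatorname{diam}V\cdot\sup_n\|u_n\|$. This proves the assertion for weak\* denting points. Since $(u_n)$ is bounded, the functionals satisfying the assertion form a norm closed convex set. □

**Theorem 5.3.** *Consider the following statements.*

(i) *$\Theta$ is the norm closed convex hull of its weak\* denting points.*

(ii) *$\limsup\varphi(u_n)\le0$ for every $\varphi\in C^*$ and every bounded negligible sequence $(u_n)$.*

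(iii) *Every convex $D$ is boundedly stable.*

(iv) *Whenever $h_n$ are uniformly bounded mappings from a metric space to $Y$ and $h_n\xrightarrow{P.K.}h$, the real functions $\varphi\circ h_n$ epi-converge to $\varphi\circ h$ for every $\varphi\in C^*$.*

*Then* (i)⇒(ii)⇔(iii)⇔(iv). *If $Y$ is separable, all four statements are equivalent.*

*Proof.* The implication (i)⇒(ii) is Lemma 5.2.

(ii)⇔(iii). If $D$ is convex and $z\notin D$, there is $\varphi\in Y^*$ with $\varphi(z)<\inf_D\varphi$. Free disposal forces $\varphi\in C^*$. Under (ii), no bounded sequence $(d_n)$ in $D$ can make $(d_n-z)$ negligible, so $D$ is boundedly stable. If (ii) fails, there are $\varphi\in C^*$ and a bounded negligible sequence with $\varphi(u_n)\ge\eta>0$. Then $D=\{\varphi\ge\eta\}$ violates Theorem 3.2(ii) at $z=0$.

(ii)⇔(iv). Under (ii), Lemma 2.5(iii) gives $\liminf\varphi(h_n(\omega_n))\ge\varphi(h(\omega))$ whenever $\omega_n\to\omega$. Choosing $(\omega_n,y_n)\in\operatorname{epi}h_n$ converging to $(\omega,h(\omega))$ gives $\limsup\varphi(h_n(\omega_n))\le\varphi(h(\omega))$. These two conditions are epi-convergence. Conversely, apply (iv) to the mappings of Lemma 3.1 with $h=0$. Evaluation at $1/(2n)\to0$ gives $\liminf\varphi(-u_n)\ge0$.

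Now let $Y$ be separable and assume (ii). We claim that *$\Theta$ is the norm closed convex hull of any countable determining set $N=\{\psi_1,\psi_2,\dots\}\subset\Theta$.*

Suppose that $\varphi\in\Theta$ has distance greater than $\delta>0$ from $\operatorname{conv}N$. Separating $\varphi$ from the weak\* compact convex set $\operatorname{conv}\{\psi_1,\dots,\psi_n\}+\delta B_{Y^*}$, we find a unit vector $y_n\in Y$ with
$$\varphi(y_n)>a_n+\delta,\qquad a_n:=\max_{i\le n}\psi_i(y_n).$$
The sequence $u_n=y_n-a_ne$ is bounded, and $\psi_i(u_n)\le0$ for $n\ge i$. It is negligible by Lemma 2.5(ii). Since $\varphi(u_n)>\delta$, this contradicts (ii) and proves the claim.

As $Y$ is separable, $\Theta$ has a countable weak\* dense subset, which is determining. By the claim, $\Theta$ is norm separable. By Lemma 5.1(i), every slice then contains a weak\* denting point. Hence a countable norm dense subset of the set of weak\* denting points is determining. A second application of the claim gives (i). □

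In reflexive spaces we can also identify the nonconvex sets that are boundedly stable. Recall that $C$ has a *bounded base* if and only if some $\varphi_0\in Y^*$ satisfies $\varphi_0(c)\ge\|c\|$ for all $c\in C$. Under our standing assumptions, this always holds in finite dimensions.

**Theorem 5.4.** *Let $Y$ be reflexive.*

(i) *$D$ is boundedly stable if and only if it is weakly sequentially closed.*

(ii) *If $C$ has a bounded base, then $D$ is stable if and only if it is weakly sequentially closed and bounded below.*

*In particular, if $\dim Y<\infty$, then $D$ is stable if and only if it is bounded below.*

*Proof.* By Lemma 5.1(ii), applied in $Y^*$, all the statements of Theorem 5.3 hold.

(i) Let $D$ be weakly sequentially closed, let $(d_n)\subset D$ be bounded, and let $(d_n-z)$ be negligible. A subsequence converges weakly to some $d\in D$. Theorem 5.3(ii) gives $\varphi(d-z)\le0$ for all $\varphi\in C^*$. Hence $z\in d+C\subset D$.

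Conversely, if $d_n\in D$ converges weakly to $z$, then $(d_n-z)$ is bounded and is negligible by Lemma 2.5(ii). Bounded stability gives $z\in D$.

(ii) Necessity follows from (i) and Theorem 3.4(i). For sufficiency, let $d_n\in D\subset b+C$ and let $(d_n-z)$ be negligible. By (i), it suffices to show that $(d_n)$ is bounded.

If it is not, we may assume that $0<\|d_n-b\|\to\infty$. Fix $R>0$ and put
$$d_n'=b+R\,\frac{d_n-b}{\|d_n-b\|}.$$
Then $d'_n\le d_n$ for large $n$, so $(d'_n-z)$ is bounded and negligible. Theorem 5.3(ii) gives
$$\varphi_0(b)+R\le\limsup\varphi_0(d'_n)\le\varphi_0(z).$$
This is impossible for large $R$. □

**Theorem 5.5.** *The space $Y$ is reflexive if and only if, for every closed convex pointed cone $C\subset Y$ with nonempty interior, every convex $D$ is boundedly stable. If $Y$ is not reflexive, there is a counterexample in which $C$ has a bounded base and $D$ is a half-space.*

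*Proof.* If $Y$ is reflexive, apply Theorem 5.4(i).

Otherwise, write $Y=Y_1\oplus\mathbb Re$, where $Y_1$ is a closed hyperplane. Then $Y_1$ is not reflexive, so it contains a separable nonreflexive closed subspace $Y_2$. Choose $x^{**}\in Y_2^{**}\setminus Y_2$. Since $Y_2$ is closed in $Y_2^{**}$, there is $c\in(0,1]$ such that
$$\sup\{|\psi(x)|:\psi\in\ker x^{**},\ \|\psi\|\le1\}=d(x,\mathbb Rx^{**})\ge c\|x\|\qquad(x\in Y_2).$$
By separability, the supremum is unchanged if it is restricted to a suitable sequence $(\psi_i)$ in the unit ball of $\ker x^{**}$.

Choose $\chi\in Y_2^*$ with $x^{**}(\chi)=1$. Goldstine's theorem gives a bounded sequence $(x_n)$ in $Y_2$ with
$$\chi(x_n)\to1,\qquad\psi_i(x_n)\to0\quad\text{for every }i.$$
Extend $\chi$ and the $\psi_i$ to $Y_1$ without changing their norms. Let $N$ consist of the $\psi_i$ and of all functionals in $B_{Y_1^*}$ that vanish on $Y_2$. Then $\psi(x_n)\to0$ for every $\psi\in N$.

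Put $q(x)=\sup_{\psi\in N}|\psi(x)|$. We claim that
$$\tfrac c4\|x\|\le q(x)\le\|x\|\qquad(x\in Y_1).\tag{5.2}$$
The upper bound is clear. For the lower bound, let $\|x\|=1$. Since $q(x)\ge d(x,Y_2)$, we may assume that $\|x-x'\|<c/4$ for some $x'\in Y_2$. Then $q(x)\ge c(1-c/4)-c/4\ge c/2$, which proves (5.2).

Consequently,
$$C=\{x+se:x\in Y_1,\ s\ge q(x)\}$$
is a closed convex pointed cone with a bounded base, and $e\in\operatorname{int}C$. The functionals $x+se\mapsto s\pm\psi(x)$, with $\psi\in N$, form a determining subset of $C^*$. By Lemma 2.5(ii), $(x_n)$ is negligible.

By (5.2), the functional $\varphi(x+se)=\chi(x)+4c^{-1}\|\chi\|s$ belongs to $C^*$, and $\varphi(x_n)\to1$. Theorem 3.2 shows that $D=\{\varphi\ge\frac12\}$ is not boundedly stable. □

The next example separates the conditions of Theorems 4.3 and 5.3.

**Example 5.1.** Let $Y=\ell^2\times\mathbb R$ and $C=\{(x,s):s\ge\|x\|\}$. Every convex $D$ is boundedly stable by Theorem 5.4, but $Y\setminus(-\operatorname{int}C)$ is not, by Corollary 4.4.

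In $Y=\ell^\infty$ with its usual cone, the setting of [21, Example 3.1], even a half-space can fail. The indicator functions $u_n$ of $\{n,n+1,\dots\}$ form a negligible sequence, because the coordinate functionals are determining. A Banach limit $\varphi$ satisfies $\varphi(u_n)=1$. Hence $\{\varphi\ge1\}$ is not boundedly stable.

Finally, although Theorem 4.3 holds in every Banach space, the separability assumptions in Theorems 3.4 and 5.3 cannot be dropped.

**Example 5.2.** Let $I\cup\{\infty\}$ be the one-point compactification of an uncountable discrete set $I$. Let $Y=\mathcal C(I\cup\{\infty\})$ with its usual cone and $e\equiv1$. For any sequence $(y_n)$ in $Y$, all but countably many $i\in I$ satisfy
$$y_n(i)=y_n(\infty)\qquad\text{for every }n.\tag{5.3}$$

Consider $D=\{y\ge0:y(\infty)\ge1\}$. Let $d_n\in D$ and let $(d_n-z)$ be negligible. By (5.3), uncountably many $i$ satisfy $\mathbf 1_{\{i\}}\le d_n$ for all $n$, and hence $\mathbf 1_{\{i\}}\le z$. Thus $z\in D$, and $D$ is stable.

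Now let $F$ be finite with $0\notin F+C$. Each $w\in F$ is positive at some point $i_w\in I$. The function that vanishes at these finitely many points and equals $1$ elsewhere belongs to $D\setminus(F+C)$. Hence every finitely generated set containing $D$ also contains $0$. Since $0\notin D$, the conclusion of Theorem 3.4(iii) fails.

Here $\Theta$ is the set of Radon probability measures. Weak\* denting points are extreme, so they are Dirac measures. Each $\delta_i$ with $i\in I$ is weak\* denting, because the slice $\{\mu:\mu(\{i\})>1-a\}$ has diameter at most $2a$. The measure $\delta_\infty$ is not, because each of its weak\* neighborhoods contains some $\delta_i$, at distance $2$. Every measure in the norm closed convex hull of the $\delta_i$ has no mass at $\infty$. Thus Theorem 5.3(i) fails.

On the other hand, let $(u_n)$ be bounded and negligible. By Lemma 5.2, $\limsup u_n(i)\le0$ for every $i\in I$, and by (5.3) the same holds at $\infty$. Fatou's lemma gives $\limsup\int u_n\,d\mu\le0$ for every $\mu\in\Theta$. Hence statements (ii)–(iv) of Theorem 5.3 hold.

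## References

[1] L.Q. Anh, T. Bantaojai, N.V. Hung, et al., Painlevé-Kuratowski convergences of the solution sets for generalized vector quasi-equilibrium problems, *Computational and Applied Mathematics* 37 (2018) 3832–3845.

[2] R.I. Boţ, S.-M. Grad and G. Wanka, *Duality in Vector Optimization*, Springer, Berlin, 2009.

[3] R.D. Bourgin, *Geometric Aspects of Convex Sets with the Radon–Nikodým Property*, Lecture Notes in Mathematics, vol. 993, Springer, Berlin, 1983.

[4] D. Chen, Z. Hu and B.-L. Lin, Balls intersection properties of Banach spaces, *Bulletin of the Australian Mathematical Society* 45 (1992) 333–342.

[5] H.H. Corson and J. Lindenstrauss, On weakly compact subsets of Banach spaces, *Proceedings of the American Mathematical Society* 17 (1966) 407–412.

[6] M. Durea and E.-A. Florea, Cone-compactness of a set and applications to set-equilibrium problems, *Journal of Optimization Theory and Applications* 200 (2024) 1286–1308.

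[7] J.R. Giles, D.A. Gregory and B. Sims, Characterisation of normed linear spaces with Mazur's intersection property, *Bulletin of the Australian Mathematical Society* 18 (1978) 105–123.

[8] A. Gissler and T. Hoheisel, A note on the K-epigraph, arXiv:2107.00117, 2021.

[9] G. Godefroy and N.J. Kalton, The ball topology and its applications, *Contemporary Mathematics* 85 (1989) 195–237.

[10] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, *American Journal of Mathematics* 74 (1952) 168–186.

[11] Y. Han, Cone sequential compactness, weak minimal point sets, and applications to set optimization problems, arXiv:2612.31957, 2026.

[12] X.X. Huang, Stability in vector-valued and set-valued optimization, *Mathematical Methods of Operations Research* 52 (2000) 185–193.

[13] N.V. Hung, D.H. Hoang and V.M. Tam, Painlevé-Kuratowski convergences of the approximate solution sets for vector quasiequilibrium problems, *Carpathian Journal of Mathematics* 34 (2018) 115–122.

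[14] B. Josefson, Weak sequential convergence in the dual of a Banach space does not imply norm convergence, *Arkiv för Matematik* 13 (1975) 79–89.

[15] I. Namioka, Neighborhoods of extreme points, *Israel Journal of Mathematics* 5 (1967) 145–152.

[16] A. Nissenzweig, w\* sequential convergence, *Israel Journal of Mathematics* 22 (1975) 266–272.

[17] P. Oppezzi and A.M. Rossi, A convergence for vector valued functions, *Optimization* 57 (2008) 435–448.

[18] P. Oppezzi and A.M. Rossi, A convergence for infinite dimensional vector valued functions, *Journal of Global Optimization* 42 (2008) 577–586.

[19] J.-P. Penot and M. Théra, Semi-continuous mappings in general topology, *Archiv der Mathematik* 38 (1982) 158–166.

[20] S.L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Mathematica* 37 (1971) 173–180.

[21] J.-J. Wang, C.-Y. Shao and Z.-Y. Peng, Stability and scalarization for perturbed set-valued optimization problems with constraints via general ordering sets, *Pacific Journal of Optimization* 15 (2019) 529–549.
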